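# Expressing All of #P₁, up to a Factorial Overcount, with a Single Bag Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

Cofola is a declarative language for combinatorial counting. Its solver compiles programs into a two-variable logic in which each fixed sentence can be counted in polynomial time. We ask the converse question: what can be compiled into Cofola? We study *templates*, fixed programs with size-bounded objects whose numerical literals are polynomials in one parameter $t$. For every function $g$ in #P₁, including the model count of any first-order sentence, we construct a template with exactly $(n!)^2g(t)$ solutions, where $n$ is a polynomial in $t$. The template makes a single choice. It partitions an initialized bag containing two classes of $n$ exchangeable entities and a fixed number of named ones. Consequently, counting a fixed template can be #P₁-complete for unary $t$, and its satisfiability can be NEXP-complete for binary $t$. The sets on which templates are satisfiable are exactly the first-order spectra. In contrast, satisfiability is in NP if each partition or composition has a fixed number of parts or bounded multiplicities on the growing entity classes. Finally, templates with polynomially many solutions can be counted in polynomial time, so the overcount cannot always be made polynomial unless every unary language in UP is in P.

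## 1 Introduction

Counting problems about interchangeable objects often have short descriptions and fast algorithms. Packing problems are a familiar source of examples.

**P1.** A shop stocks three novels and three cookbooks, with three copies of each. In how many ways can the stock be packed into six identical boxes of three books, if each box contains exactly one novel title and one cookbook title?

**P2.** The shop now stocks $n$ novels and $n$ cookbooks, with $M$ copies of each, and stickers of a fixed number of kinds. In how many ways can everything be packed into $k$ identical boxes, if no box mixes two novel titles or two cookbook titles, and the quantities in each box obey a fixed number of linear inequalities?

In P1, three boxes hold two copies of a novel and three hold two copies of a cookbook. Each triple matches the novels bijectively with the cookbooks, so the answer is $(3!)^2=36$. Problem P2 looks only slightly more general. Titles of the same genre are exchangeable, and an instance is described by a fixed number of integers.

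Both problems can be written directly in Cofola, the language of Wang, Pu, Zhou, Wang and Kuželka [1]. Their solver compiles programs into weighted first-order model counting (WFOMC) for two-variable logic with counting quantifiers, cardinality constraints and a linear order. A fixed sentence of that logic can be counted in time polynomial in the domain size [2, 3, 4]. Wang et al. identify program families for which the compiled sentence stays fixed, and they accelerate bags by exploiting exchangeability. They measure expressiveness empirically, modelling 63% of a collection of competition problems directly, and observe that indirect encodings reach further.

We ask how far indirect encodings reach. The backend suggests that a fixed program over exchangeable entities should behave like a two-variable sentence. We show that P2 alone has the counting power of full first-order logic, up to division by a factorial factor of the kind that the Cofola decoder already removes.

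The reason is that a title connects the boxes that share it. The requirement that its quantities add up to $M$ can force three boxes to agree on a number. Boxes then become the edges of a bipartite graph on the titles, and linear inequalities force this graph to describe a tiled grid.

This paper makes the following contributions. They concern templates, the fixed size-bounded programs of Definition 1.

- **A compilation into Cofola.** Every #P₁ function is the count of a fixed instance family of P2, divided by $(n!)^2$ (Theorem 1).
- **The complexity of templates.** Counting can be #P₁-complete, satisfiability can be NEXP-complete, and count equivalence is undecidable. Template spectra coincide with first-order spectra (Corollary 1).
- **The source of hardness.** With one genre, P2 is countable in polynomial time (Proposition 2). Across the whole language, satisfiability of a template is in NP unless some grouping has growing numbers of entities, copies and parts (Theorem 2).
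- **The need for overcounting.** For $1\le r\le t/4$, a count known to be below $\binom tr$ is computable in time $t^{O(r)}$ (Theorem 3).

Section 2 gives the background, and Section 3 formalizes P2. Section 4 presents the encoding, whose correctness and consequences are proved in Section 5. Section 6 examines its limits. Sections 7 and 8 discuss related work and open questions.

## 2 Preliminaries

This section recalls the language and the complexity results that we use.

### 2.1 Cofola Programs and Templates

A Cofola program [1] declares three kinds of objects.

- *Collections* are sets and bags (multisets). They are initialized, chosen from earlier collections with or without replacement, or derived entitywise. The operations `+`, `&`, `-` and `++` take the maximum, minimum, truncated difference and sum of multiplicities, and `supp` takes the support.
- *Lists* are tuples and sequences arranging a collection. Their atoms test membership, given positions, contiguity and precedence, or count occurrences, distinct entities and adjacent pairs.
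- *Groupings* split a collection into $k$ possibly empty parts. The parts of `partition(B,k)` are unordered. Those of `compose(B,k)` are ordered and can be indexed.

Constraints are Boolean combinations of list tests, linear size comparisons, and membership, containment, disjointness and equality tests. A *part-wise* constraint `c for p in P` imposes an atomic test, containing no choices, on every part. As in the compiler of [1], part-wise constraints occur only conjunctively. A *solution* is a joint assignment to all objects that satisfies the declarations and constraints.

The range `a0...n` denotes $n$ entities. We write `bag(a0...n: M)` for the bag with $M$ copies of each. This is only shorthand, since $O(\log M)$ additive unions build it from `bag(a0...n)` without changing the count.

**Definition 1 (Template).** A *template* $T$ is a fixed program text, valid for every $t\ge1$, with the following properties.

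1. Range sizes, multiplicities, size arguments, numbers of parts, tuple positions, and the numbers in size constraints are polynomials in $t$ with nonnegative integer coefficients.
2. Its entities are finitely many named entities and finitely many disjoint ranges. Each range is mentioned only as a whole.
3. Every choice with replacement has a size argument or an explicit upper bound on its size.

We write $\#T(t)$ for the number of solutions and call $\{t:\#T(t)>0\}$ the *spectrum* of $T$. Ranges of constant size are treated as named entities, so every range has at least $t$ members.

### 2.2 Counting Classes and Tilings

A function is in #P₁ if it counts the accepting paths of a nondeterministic polynomial-time machine on the unary input $1^t$. The class has complete functions under Turing reductions [5, 2], and it contains the model count of each fixed first-order sentence.

A set of positive integers is the support of a #P₁ function exactly when its binary encoding is in $\mathrm{NE}=\mathrm{NTIME}(2^{O(\ell)})$, where $\ell$ is the input length. By Jones and Selman [6], these sets are also exactly the *first-order spectra*, the sets of sizes of finite models of first-order sentences.

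A *tiling system* is a finite set $\Theta$ with relations $H,V\subseteq\Theta^2$. A tiling labels a grid so that horizontally adjacent pairs lie in $H$ and vertically adjacent pairs lie in $V$. We use the standard simulation of machines by tilings [7, Theorem 7.2.1], in the counting form of Kuang et al. [8, Lemma 3.1 and the proof of Lemma 3.2].

**Lemma 1 (Counting tilings).** From a clocked machine for a #P₁ function $g$, one can compute a tiling system, tiles $\tau_1,\dots,\tau_4$, and a polynomial $w=w(t)\ge t+4$ with nonnegative integer coefficients, such that $g(t)$ is the number of tilings of the $w\times w$ grid with first row $\tau_1\tau_2\tau_3^{\,t}\tau_4^{\,w-t-2}$.

## 3 Packing Templates

The following fragment formalizes P2.

**Definition 2 (Packing template).** A *packing template* consists of

```
G1 = bag(a0...n: M)
G2 = bag(b0...n: M)
Z0 = bag(s0: u0)
...
Zm = bag(sm: um)
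P = partition(G1 ++ G2 ++ Z0 ++ ... ++ Zm, k)
|supp(p & G1)| <= 1 for p in P
|supp(p & G2)| <= 1 for p in P
```

followed by finitely many part-wise linear inequalities in the quantities $x_j=$ `|p & Gj|` and $z_s=$ `|p & Zs|`.

We call `G1` and `G2` the *genres*, their entities *titles*, the named entities *stickers*, and the parts *boxes*. The two support constraints are the *no-mixing rules*. The number of sticker kinds is fixed.

The inequalities may have arbitrary coefficients in $\mathbb Z[t]$. Each coefficient is a difference of polynomials with nonnegative coefficients. Our encoding has $u_0=1$, so constants can be moved to the left side as multiples of `|Z0|`.

A packing template has only one nondeterministic declaration. It has no sequences and all its multiplicities are finite, so every instance lies in the supported fragment of [1].

## 4 Encoding Rules

Fix a #P₁ function $g$ and the tiling system of Lemma 1. Put $n=w^2$ and number the cells $0,\dots,n-1$ row by row. We translate tiling conditions into links, links into quantities, and quantities into inequalities.

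### 4.1 Words and Links

Attach to every tile a flag bit, which will mark the last column. A pair $((\tau,f),(\tau',f'))$ of flagged tiles is *horizontally compatible* if $f=1$ or $(\tau,\tau')\in H$. It is *vertically compatible* if $f=f'$ and $(\tau,\tau')\in V$. Prescribe the first row as in Lemma 1, with flag 1 in cell $w-1$ only.

A word $\alpha_0\cdots\alpha_{n-1}$ of flagged tiles is *valid* if:

- its first $w$ letters are the prescribed ones;
- $(\alpha_i,\alpha_{i+1})$ is horizontally compatible for $i<n-1$;
- $(\alpha_i,\alpha_{i+w})$ is vertically compatible for $i<n-w$.

Vertical compatibility copies the flags down the columns. Erasing flags is therefore a bijection from valid words to the tilings of Lemma 1, and there are $g(t)$ valid words.

Number the flagged tiles $0,\dots,q-1$ and put $K=qn$. The *code* of a cell $i$ with tile $a$ is $i+na\in\{0,\dots,K-1\}$. A *link* is a tuple $(d,i,a,b)$, with $i$ a cell and $a,b$ flagged tiles, that meets the condition below.

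| Kind $d$ | Step $\delta_d$ | Condition |
|---|---|---|
| 0 | $0$ | $a=b$, and $a$ is the prescribed letter if $i<w$ |
| 1 | $1$ | $(a,b)$ is horizontally compatible, or $i=n-1$ |
| 2 | $w$ | $(a,b)$ is vertically compatible, or $i\ge n-w$ |

Its *source code* is $i+na$, and its *target code* is $((i+\delta_d)\bmod n)+nb$.

Cut the cells into the eight intervals starting at
$$0,\quad 1,\quad 2,\quad t+2,\quad w-1,\quad w,\quad n-w,\quad n-1 .$$
For fixed $(d,a,b)$ and a fixed interval, the condition in the table depends on neither $i$ nor $t$, and the difference between the two codes does not depend on $i$. A *run* is the set of links with given $(d,a,b)$ and with $i$ in a given interval. The number $m\le24q^2$ of nonempty runs is independent of $t$.

### 4.2 Copying a Code through a Title

Set $M=93K^2$. For a code $v$, define
$$f_0(v)=27K^2+v,\qquad f_1(v)=30K^2+Kv,\qquad f_2(v)=36K^2-(K+1)v .$$

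**Lemma 2 (Copying).** The map $(d,v)\mapsto f_d(v)$ is injective. A multiset of its values has sum $M$ if and only if it equals $\{f_0(v),f_1(v),f_2(v)\}$ for some code $v$.

*Proof.* Let $(\gamma_0,\gamma_1,\gamma_2)=(9,10,12)$. Then $|f_d(v)-3K^2\gamma_d|<K^2$, so a value determines $d$, and hence $v$.

All values lie in $[27K^2,36K^2]$, so a multiset with sum $93K^2$ has exactly three members. Their total deviation from the numbers $3K^2\gamma_d$ is less than $3K^2$, so their numbers $\gamma_d$ add up to 31. The only such triple is $9+10+12$.

The multiset is thus $\{f_0(v_0),f_1(v_1),f_2(v_2)\}$. Its sum is $M$ exactly when $v_0+Kv_1=v_2+Kv_2$. By uniqueness of base-$K$ digits, this holds exactly when $v_0=v_1=v_2$. ∎

### 4.3 Linear Inequalities

A link of kind $d$ with source code $v$ and target code $v'$ is represented by the *point*
$$\bigl(f_d(v),\ f_{(d+1)\bmod 3}(v')\bigr).$$
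Distinct links have distinct points by Lemma 2. The cyclic shift in the second coordinate makes the following lemma possible.

**Lemma 3 (Runs are lattice segments).** The points of a nonempty run are exactly the integer solutions of four linear inequalities in $(x_1,x_2)$ with coefficients in $\mathbb Z[t]$.

*Proof.* Increasing $i$ by one within a run increases both codes by one. The points therefore form an arithmetic progression whose step $(\lambda,\mu)$ is $(1,K)$, $(K,-K-1)$ or $(-K-1,1)$. Each step has coprime entries, so the progression contains every integer point between its endpoints $(y_1,y_2)$ and $(y_1',y_2')$. That segment is defined by $\mu(x_1-y_1)=\lambda(x_2-y_2)$ and the requirement that $x_1$ lie between $y_1$ and $y_1'$. All these numbers are polynomials in $t$. ∎

We now define the packing template $T_g$. It has $k=3n+1$ boxes. Each nonempty run $s\in\{1,\dots,m\}$ has a sticker with stock $u_s=3n$, and an additional sticker has stock $u_0=1$. Every box satisfies
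$$x_1+x_2+2Mz_0\le 2M,\qquad \sum_{s=0}^m z_s\ge1,\qquad \sum_{s=1}^m z_s-3nm\,z_0\le1. \tag{1}$$
For each run $s$ and each of its four inequalities $\ell(x_1,x_2)\le c$, every box also satisfies
$$\ell(x_1,x_2)-\Lambda\sum_{0\le s'\le m,\ s'\ne s}z_{s'}\le c. \tag{2}$$
Here $\Lambda$ is a positive polynomial in $t$ that exceeds every $\ell(x_1,x_2)-c$ on $[0,M]^2$.

## 5 Count Preservation and Complexity

This section proves that the encoding is exact and derives its consequences.

### 5.1 Count Preservation

**Proposition 1 (Solutions of the encoding).** The solutions of $T_g$ are in bijection with the triples $(\pi_1,\pi_2,\alpha)$, where $\pi_j$ is a bijection from the titles of genre $j$ to the cells and $\alpha$ is a valid word.

*Proof.* The no-mixing rules give $x_1,x_2\le M$. Exactly one box has $z_0=1$, and we call it the *spare box*. For it, (1) and (2) say only that it contains no titles.

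For any other box, (1) says that it contains exactly one sticker, say $s$. The inequalities (2) for other runs then hold automatically. Those for $s$ say that $(x_1,x_2)$ is the point of a link in run $s$. Both coordinates are positive, so the box contains exactly one title of each genre. The link determines the sticker, because runs are disjoint.

Consider a solution. The copies of a title are divided among non-spare boxes, and the quantities add up to $M$. By Lemma 2, every title of the first genre lies in exactly three boxes, one of each kind, and these boxes have a common source code. Likewise, every title of the second genre lies in three boxes, one of each kind, with a common target code. Each title thus receives a cell and a tile. Moreover, the boxes of kind $d$ form a bijection $\beta_d$ from the first genre to the second, and $\beta_d$ adds $\delta_d$ to the cell modulo $n$.

By $\beta_0$, the two genres receive the same multiset of cells. By $\beta_1$, this multiset is invariant under $i\mapsto(i+1)\bmod n$. It has $n$ members, so it contains each cell exactly once. This defines $\pi_1$ and $\pi_2$.

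The links of kind 0 show that the two titles of cell $i$ carry the same tile $\alpha_i$, and that the first row is as prescribed. The links of kinds 1 and 2 give horizontal and vertical compatibility. Hence $\alpha$ is valid.

Conversely, take a triple $(\pi_1,\pi_2,\alpha)$. For each cell $i$ and kind $d$, let $i'=(i+\delta_d)\bmod n$. Form a box with the titles $\pi_1^{-1}(i)$ and $\pi_2^{-1}(i')$, using the quantities and sticker of the link $(d,i,\alpha_i,\alpha_{i'})$. These $3n$ boxes exhaust every title by Lemma 2 and use at most $3n$ copies of each sticker. Placing the remaining stickers in the spare box gives a solution. The two constructions are mutually inverse. ∎

**Theorem 1 (Templates and #P₁).** The count of every template is in #P₁. Conversely, from a clocked machine for a #P₁ function $g$, one can compute a packing template $T_g$ and a polynomial $n=n(t)$ such that
$$\#T_g(t)=(n!)^2\,g(t)\qquad\text{for all }t\ge1 .$$

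*Proof.* In a template, the numbers of entities and parts, the multiplicities and the list lengths are all $t^{O(1)}$. A machine can guess a solution, with the parts of each partition sorted, and check it in polynomial time. The converse follows from Proposition 1, since there are $g(t)$ valid words. ∎

### 5.2 Consequences

**Corollary 1.**

1. For every first-order sentence $\Phi$, some packing template has count $(n!)^2$ times the number of models of $\Phi$ on $t$ elements. Some packing template has a #P₁-complete count.
2. The spectra of templates, the spectra of packing templates and the first-order spectra are the same sets.
3. Some packing template has an NEXP-complete spectrum, with $t$ in binary. Satisfiability of Cofola programs with binary literals and size-bounded replacement choices is NEXP-complete.
4. It is undecidable whether two packing templates have equal counts for all $t$.

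*Proof.* Items 1 and 2 follow from Theorem 1 and Section 2.2.

For item 3, NE contains an NEXP-complete set by padding, and item 2 makes it a spectrum. The instance of a packing template at $t$ can be written without shorthand in time polynomial in $\log t$, which gives hardness for programs. For membership, a solution of a size-bounded program of length $\ell$ has size $2^{O(\ell)}$ and can be guessed and checked.

For item 4, let $g(t)$ be 1 if a given Turing machine halts within $t$ steps, and 0 otherwise. Then $T_g$ agrees with a packing template having inconsistent inequalities if and only if the machine never halts. ∎

The liftability analysis in [1, Section 6.2] keeps the number of parts fixed, and the bag factorization in [1, Section 7] excludes groupings. By item 1, neither extends to a polynomial-time method for all templates with growing partitions unless #P₁ ⊆ FP. This holds even when the titles form just two exchangeable classes.

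## 6 Limits of the Construction

The construction uses two genres, the no-mixing rules, three growing quantities $n,M,k$, and an overcount. This section examines each in turn.

### 6.1 Genres and Mixing

Goemans and Rothvoss [9] proved that, in fixed dimension, one can decide in polynomial time whether a given vector is a nonnegative integer combination of the integer points of a given rational polytope. All numbers may be written in binary.

**Proposition 2.** For a packing template with one genre instead of two, the count is computable in time $t^{O(1)}$. For a packing template with the no-mixing rules deleted, satisfiability is decidable in time polynomial in $\log t$.

*Proof.* With one genre, call $(x,\mathbf z)$ *admissible* if $0\le x\le M$, $\mathbf 0\le\mathbf z\le\mathbf u$, and the inequalities hold. The boxes containing a given title form a multiset of admissible vectors whose first coordinates are positive and add up to $M$. Different titles share no box. With products ranging over admissible vectors, the count is
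$$[Y^k\mathbf Z^{\mathbf u}]\ \Bigl([X^M]\prod_{x\ge1}\frac1{1-YX^x\mathbf Z^{\mathbf z}}\Bigr)^{n}\prod_{x=0}\frac1{1-Y\mathbf Z^{\mathbf z}} .$$
The number of variables is fixed. The number of factors, the truncation degrees and the bit lengths of the coefficients are polynomial in $t$.

Without the no-mixing rules, any quantities with the correct totals can be realized. A solution therefore exists exactly when $(nM,nM,\mathbf u,k)$ is a sum of integer points $(x_1,x_2,\mathbf z,1)$ obeying the inequalities and stock bounds. The theorem of [9] decides this. ∎

### 6.2 Entities, Copies and Parts

**Definition 3 (Narrow template).** A template is *narrow* if there is a constant $c$ such that each grouping either has at most $c$ parts, or has a source in which, in every solution, each range entity occurs at most $c$ times.

Narrow templates allow all dependent choices, any number of tuples and sequences, and set partitions with a growing number of parts. They also allow any bag grouping in which the number of entities, copies or parts is bounded.

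**Theorem 2 (Narrow spectra).** The spectrum of a narrow template is in NP, with $t$ in binary.

*Proof sketch.* Entities fall into a fixed number of classes. A Carathéodory bound for integer cones compresses the entities and the parts, and Euler's theorem certifies the lists. König's edge-colouring theorem reconstructs a grouping from its compressed description. Appendix B gives the full proof. ∎

The nondeterministic time hierarchy gives NP ≠ NEXP. Hence, unconditionally, no narrow template has the spectrum of Corollary 1(3). The rest of the language cannot replace the growing bag partition, even if only satisfiability must be preserved.

### 6.3 Overcounting

The overcount disappears if one initializer may distinguish the titles. Let `Idx` give multiplicity $27K^2+i-1$ to the titles of index $i$ in both genres. A box holding $f_0(i+na)$ copies of a title of genre $j$ satisfies `|(p & Gj) - Idx|` $=na+1$ exactly when that title has index $i$. Add this equation to every run that uses $f_0$, relaxed as in (2) with a sufficiently large $\Lambda$. This fixes $\pi_1$ and $\pi_2$, so the count becomes exactly $g(t)$.

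The resulting program is no longer a template. For templates, symmetry makes small counts easy.

**Theorem 3 (Small counts).** For every template $T$ there is an algorithm that, given $t$ and $r$ with $1\le r\le t/4$ and the promise $\#T(t)<\binom tr$, computes $\#T(t)$ in time $t^{O(r)}$.

*Proof sketch.* Every solution has a small orbit under renaming, so it is fixed by the even permutations of all but fewer than $r$ entities in each range. Dynamic programming lists the solutions with this symmetry. Appendix C gives the full proof. ∎

**Corollary 2.** Suppose that every #P₁ function $g$ has a template with count $h(t)g(t)$ for some $1\le h(t)\le t^{O(1)}$. Then every unary language in UP is in P.

*Proof.* The characteristic function of such a language is in #P₁. Its template has a polynomially bounded count, so Theorem 3 applies with a constant $r$ for all large $t$. ∎

## 7 Related Work

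Our results connect lifted model counting with packing problems in which items have high multiplicity.

### 7.1 Lifted Counting and Tilings

Cofola [1] and its predecessor CoLa [10] apply lifted reasoning to combinatorial problems. The closest hardness results concern logic. Beame et al. [2] proved #P₁-hardness for a three-variable sentence, and Kuang et al. [8] proved it for two variables with two linear orders. We take the tiling problem from [8], along with the plan of representing each tiling a factorial number of times. Their result explains why the compiler of [1] permits one sequence per component. Theorem 1 shows that full hardness is already present without any sequence or dependent choice.

Gottesman and Irani [11] proved NEXP-completeness for fixed tiling rules with the grid size as the only input. Their grid is supplied by the problem, whereas ours has to emerge from the conservation of copies.

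### 7.2 Packing and Matrices with Prescribed Margins

Hardness results for 3-Partition [12] and for counting matrices with unary margins [13] take a growing list of numbers as input. An instance of P2 contains only a fixed number of integers. In that regime, bin packing is solvable in polynomial time [9]. Proposition 2 and Corollary 1 show that the two no-mixing rules raise the complexity of packing templates from P to NEXP-complete. Lemma 2 uses the positional encoding familiar from reductions to 3-Partition, and (2) is the usual big-$M$ encoding of a disjunction.

### 7.3 Sparse Solutions and Symmetry

Kuncak and Rinard [14] and Piskac and Kuncak [15] used the bound of Eisenbrand and Shmonin [16] to place set and multiset constraints in NP. Theorem 2 applies their idea to templates with lists and growing groupings. The passage from small orbits to small supports in Theorem 3 is standard in work on symmetric circuits [17].

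## 8 Conclusion

Up to a factorial overcount, Cofola templates express every #P₁ function, and one partition of an initialized bag suffices. Their spectra are exactly those of first-order logic, while the spectra of narrow templates stay in NP.

The encoding is not a practical modelling method. Its number of sticker kinds depends on the simulated machine, and its coefficients grow polynomially with $t$.

We leave open the complexity of counting packing templates without the no-mixing rules. Their satisfiability is easy, so a hardness proof would need a different idea. It would also be useful to characterize the functions that templates count with no overcount at all.

## References

1. Y. Wang, J. Pu, Y. Zhou, Y. Wang, O. Kuželka. Solving combinatorial counting problems with weighted first-order model counting. arXiv:2605.24845, 2026.
2. P. Beame, G. Van den Broeck, E. Gribkoff, D. Suciu. Symmetric weighted first-order model counting. *PODS*, 2015.
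3. O. Kuželka. Weighted first-order model counting in the two-variable fragment with counting quantifiers. *JAIR* 70, 2021.
4. J. Tóth, O. Kuželka. Lifted inference with linear order axiom. *AAAI*, 2023.
5. L. Valiant. The complexity of enumeration and reliability problems. *SIAM J. Comput.* 8, 1979.
6. N. Jones, A. Selman. Turing machines and the spectra of first-order formulas. *J. Symbolic Logic* 39, 1974.
7. H. Lewis, C. Papadimitriou. *Elements of the Theory of Computation*, 2nd ed. Prentice Hall, 1998.
8. Q. Kuang, V. Kůla, O. Kuželka, Y. Wang, Y. Wang. Weighted first order model counting for two-variable logic with axioms on two relations. arXiv:2508.11515, 2025.
9. M. Goemans, T. Rothvoss. Polynomiality for bin packing with a constant number of item types. *J. ACM* 67, 2020.
10. P. Totis, J. Davis, L. De Raedt, A. Kimmig. Lifted reasoning for combinatorial counting. *JAIR* 76, 2023.
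11. D. Gottesman, S. Irani. The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems. *FOCS*, 2009.
12. M. Garey, D. Johnson. *Computers and Intractability*. Freeman, 1979.
13. A complexity dichotomy for counting matrices with prescribed margins. arXiv:2612.34544, 2026.
14. V. Kuncak, M. Rinard. Towards efficient satisfiability checking for Boolean algebra with Presburger arithmetic. *CADE*, 2007.
15. R. Piskac, V. Kuncak. Linear arithmetic with stars. *CAV*, 2008.
16. F. Eisenbrand, G. Shmonin. Carathéodory bounds for integer cones. *Oper. Res. Lett.* 34, 2006.
17. A. Dawar, G. Wilsenach. Symmetric arithmetic circuits. *ICALP*, 2020.
18. J. Dixon, B. Mortimer. *Permutation Groups*. Springer, 1996.

# Appendices

Appendix A fixes the notation shared by the proofs of Theorems 2 and 3. Constants may depend on the template, and finitely many small values of $t$ are handled by a table.

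## A States and Colours

Regard the following as collections of the template:

- all declared sets and bags, and all indexed parts;
- the implicit selections inside list constructors;
- all set- or bag-valued subexpressions that mention no part variable;
- the singleton of each named entity.

The *state* $\sigma(e)$ of an entity is its vector of multiplicities in these collections. Its *colour* is the set of collections containing it. There are constantly many colours. Each collection declaration imposes a condition on individual states and possibly a size constraint.

Membership, containment, disjointness and equality can be rewritten as size constraints. For example, `X subset Y` becomes `|X - Y| == 0`. Every numerical atom that mentions no list then has the form $\sum_e\varphi(\sigma(e))$ or, when it mentions a part $p$, the form $\sum_e\varphi(\sigma(e),p(e))$. Every entitywise operation, including `supp`, is Lipschitz on the nonnegative integers. Hence
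$$|\varphi(\sigma,j)-\varphi(\sigma,0)|=O(j)\quad\text{uniformly in }\sigma. \tag{3}$$

The length, membership tests and distinct-entity counts of a list are determined by the collections, so we replace them by atoms of the form above. The remaining list atoms depend only on the list's *colour word*. They can be evaluated from left to right with finite memory and constantly many counters.

Let $N=t^{O(1)}$ bound the numbers of entities and parts, all multiplicities and lengths, and all values of atoms.

## B Proof of Theorem 2

We use the following bound [16]. If a vector is a nonnegative integer combination of a finite set $X\subseteq\mathbb Z^d$ with entries at most $N$ in absolute value, then it is such a combination of at most $2d\log_2(4dN)$ members of $X$. Append a coordinate 1 to every vector. For constant $d$, any multiset of such vectors can then be replaced by a *short* one, with the same size and sum and with $O(\log t)$ distinct members, all taken from the original.

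First replace each grouping with at most $c$ parts by a composition whose parts are all indexed. This preserves satisfiability. Impose the part-wise tests on indexed parts as ordinary constraints, and call all other parts *free*.

**Classes.** Consider a solution. In each grouping, a range entity $e$ contributes positive amounts $j_1,\dots,j_h$ to distinct free parts, with $\sum_ij_i\le c$. Fix an order of these amounts. The *class* of $e$ records its range, its colour, its amounts in each grouping, and the increments $\varphi(\sigma(e),j_i)-\varphi(\sigma(e),0)$ for every part-wise atom. By (3), there are constantly many classes. Let $n_\kappa$ be the size of class $\kappa$.

**Certificate.** The certificate has three components.

1. It gives the states of the named entities and a short multiset of states for each class. Shortening is applied to the vectors listing $\sigma(e)$ and all values $\varphi(\sigma(e))$ and $\varphi(\sigma(e),0)$, so their totals are preserved.
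2. For each grouping, it gives a short multiset of *summaries* of the free parts. A summary records the part's multiplicities of named entities and the number $y_{\kappa,i}$ of entities of class $\kappa$ that place their $i$th amount there. Each summary satisfies
$$\sum_i y_{\kappa,i}\le n_\kappa. \tag{4}$$
3. For each list, cut the colour word into constantly many pieces, so that each constrained position and the first and last occurrence of each colour is a piece by itself. The certificate gives each piece's first letter and its number of occurrences of every ordered pair of adjacent colours.

The certificate has length polynomial in $\log t$.

**Verification.** The verifier checks that the states obey the declarations and agree with their classes, and that class sizes add up to range sizes. For each class and grouping, the amounts and indexed parts must add up to the source multiplicity in every listed state.

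The summaries must be correct in number and satisfy (4). They must add up to $n_\kappa$ in each coordinate $(\kappa,i)$ and to the remaining multiplicity of each named entity.

By Euler's theorem, degree and connectivity conditions decide whether a piece with the given data exists. The data also determine its length, last letter and letter counts. The verifier checks that the cuts occur where claimed and that the number of letters of each colour agrees with the source.

Every atom is now determined. A part-wise atom is the total of $\varphi(\sigma(e),0)$ over range entities, plus the increments weighted by $y_{\kappa,i}$, plus the contributions of named entities. Adjacency counts add over pieces and their boundaries. Contiguity of a set means that its occurrences exceed its internal adjacent pairs by at most one. Positions and precedence are read from the one-letter pieces. The verifier evaluates all constraints from these values, and it accepts the certificate obtained from any solution.

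**Soundness.** Given an accepted certificate, assign the listed states to the entities, and create one free part for each summary, counted with multiplicity. For a grouping and a class $\kappa$, join each amount index $i$ to each free part by $y_{\kappa,i}$ parallel edges. In this bipartite multigraph, indices have degree $n_\kappa$, and parts have degree at most $n_\kappa$ by (4).

By König's edge-colouring theorem, the edges split into $n_\kappa$ matchings, each of which covers every index. Give one matching to each entity of the class. The entity then places its amounts in distinct parts, and every part has its prescribed summary.

Finally, realize each colour word and fill its positions with the source's items of the required colours. All atoms take their certified values, so the result is a solution. ∎

## C Proof of Theorem 3

We use the following case of [18, Theorem 5.2B].

**Support theorem.** Let $|R|>8$ and $1\le r\le|R|/4$. A subgroup of $\mathrm{Sym}(R)$ of index less than $\binom{|R|}{r}$ contains $\mathrm{Alt}(R\setminus X)$ for some $X\subseteq R$ with $|X|<r$.

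For each range $R_j$, the group $\mathrm{Sym}(R_j)$ acts on the solutions. Every orbit has fewer than $\binom tr\le\binom{|R_j|}{r}$ members. Hence each solution is fixed by
$$A=\prod_j\mathrm{Alt}(R_j\setminus X_j)$$
for some sets $X_j$ of size less than $r$. There are $N^{O(r)}$ choices of these sets and fewer than $t^r$ solutions. It therefore suffices to list the $A$-invariant solutions in time $N^{O(r)}$ for each choice and then remove duplicates.

**Skeletons.** The *skeleton* of a solution consists of the values of its collections and list atoms. An invariant collection is constant on each $R_j\setminus X_j$. There are thus $N^{O(r)}$ invariant collections and $N^{O(r)}$ candidate skeletons. Discard those that violate a collection declaration or a constraint that is not part-wise. For each remaining skeleton, the lists and groupings can be completed independently of one another.

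**Possible parts.** An invariant list uses only the $O(r)$ entities fixed by $A$. An invariant composition has invariant parts. An invariant partition is a multiset union of $A$-orbits of parts, each of size at most $N$.

The stabilizer of such a part in $\mathrm{Sym}(R_j\setminus X_j)$ has index at most $2N$. Since $|R_j\setminus X_j|\ge3t/4$ and $N=t^{O(1)}$, the support theorem applies with a constant in place of $r$. The part is therefore constant on all but $O(1)$ entities of each $R_j\setminus X_j$. This leaves $N^{O(r)}$ candidate parts, whose orbits of size at most $N$ can be computed in time $N^{O(r)}$.

**Completions.** For a fixed skeleton, the invariant completions of each object correspond bijectively to the source-to-sink paths of an acyclic graph of size $N^{O(r)}$.

- For a list, a node records the bag of entities used so far and the memory and counters of Appendix A. An edge appends a fixed entity.
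- For a composition, a node records the number and sum of the parts placed so far. An edge appends an invariant part that passes the part-wise tests and agrees with the skeleton if its position is indexed.
- For a partition, process the orbits whose members pass the part-wise tests in a fixed order. A node records the current orbit and the number and sum of the parts placed so far. This sum is invariant. An edge chooses how many copies of the current orbit to add.

A node is joined to the sink when the object is complete, with the source, number of parts and atom values required by the skeleton.

Delete the nodes that cannot reach the sink, and discard the skeleton if some object has no path. Otherwise, list all combinations of paths. Each combination is a different solution, so there are fewer than $t^r$ of them, and each is produced in time $N^{O(r)}$. The total time is $t^{O(r)}$. ∎
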